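# LearnCONF: Learned Confidences Are Minimax Optimal for Every Regular Noise Class in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SIGN-SGD, signADAM++ and clipped SGD pass each stochastic gradient through a hand-designed confidence function. We show that this function can be learned during training, and that in high dimension no algorithm tailored to the noise is better by more than a constant factor. Our algorithm, LearnCONF, groups the coordinates whose stochastic gradients look alike, and moves each group by its average in a fresh stochastic gradient. Its inputs are the smoothness constant, the initial gap and the budget of $N$ gradient queries.

We study smooth non-convex problems whose noise is centered, has bounded variance, and is independent across coordinates or across blocks of fixed size. The noise law may change with the coordinate and the query point, within a *regular* class: one with finite precision that is closed under shrinking the noise. For every such class we determine, up to universal constants, the smallest gradient norm that can be guaranteed as the dimension tends to infinity. The same algorithm attains it for all regular classes. No symmetry, unimodality or convexity of the class is assumed. For example, the rate is $N^{-1/4}$ for Gaussian noise and $N^{-1/3}$ for exponential noise.

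In general our upper bound needs a dimension exponential in $N$. For scalar blocks that use a bounded number of laws at each point, a computationally expensive variant needs only polynomial dimension.

## 1 Introduction

Wang et al. [1] describe a family of optimizers in which each component of a stochastic gradient is multiplied by a *confidence* before it is used. SIGN-SGD [2] gives all components the same step size. Their signADAM++ also discards the components below a threshold. They regard the design of a good confidence function as the main question raised by this framework.

Worst-case theory cannot answer that question. Over all oracles with bounded variance, plain SGD already has the optimal rate $N^{-1/4}$ [3, 4]. A confidence function can improve this rate only by exploiting the particular noise at hand, and the designer does not know that noise. This leaves two questions.

* Given a class of noise laws, what is the best rate of any algorithm designed for that class?
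* How much is lost when the class is unknown?

We answer both for regular classes (Assumption 3) in the high-dimensional limit. The best rate is determined by the largest gradient that can remain statistically hidden in the noise. Not knowing the class costs only a universal constant factor.

The second answer has no counterpart for the estimation of a single mean, where adaptation can cost a polynomial factor. Optimization differs because many coordinates need a confidence at the same time, so they can serve as training data for one another.

Section 2 reviews earlier work and Section 3 explains the idea. Section 4 gives the algorithm, Section 5 the guarantees, and Section 6 some explicit rates. The proofs are in the appendices.

## 2 Related Work

### 2.1 Nonlinear Gradient Methods

Polyak and Tsypkin [5] matched the nonlinearity in stochastic approximation to a known noise density, in a local asymptotic sense. Armacki et al. [6] prove the rate $N^{-1/4}$, up to logarithms, for many nonlinearities under symmetric noise. Xiao et al. [7] quantify how the noise law affects SIGN-SGD in linear regression. Zhuang, Cutkosky and Orabona [8] use a second stochastic gradient to learn step sizes online.

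### 2.2 Lower Bounds

Carmon et al. [9] construct chain functions with hidden directions for exact gradients. Arjevani et al. [4] extend them to the class of all oracles with bounded variance. Their oracle is specially chosen, so their bound does not transfer to smaller noise classes. Lower bounds for particular algorithms appear in [10, 11], and instance-optimal strongly convex optimization is studied in [12].

Our hard function borrows from [4, 9] the chain, the hidden directions, the use of gates and the truncation of large queries. The union bound over transcripts is the description-length argument of adaptive data analysis [13].

### 2.3 Learning Estimators from Replicates

Estimating many means with a rule learned from the same data is the compound decision problem of Robbins [14]. Regressing one replicate on the others goes back to Johns [15]. It is also the principle of Noise2Noise [16] and of the method of Ignatiadis et al. [17], who regress on order statistics. Our denoising step is this idea, and our sorting rule is their regression.

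For a single mean, Donoho and Liu [18] express minimax rates by two-point moduli, and Stone [19] adapts asymptotically to symmetric noise. Compton and Valiant [20] show that two-point rates cannot be attained adaptively even over symmetric unimodal laws.

### 2.4 What We Do

1. We prove an oracle inequality for LearnCONF in every dimension. Its noise assumptions are only unbiasedness and a covariance bound (Theorem 1).
2. We prove that, as the dimension tends to infinity, LearnCONF is minimax optimal up to a universal constant for all regular classes simultaneously (Theorems 2 and 3). The lower bound turns any hard estimation problem in the class into a hard optimization problem.
3. We give upper bounds in polynomial dimension when the coordinates share few laws (Theorem 4).

## 3 MOTIVATION

### 3.1 A Confidence Function Is a Regression

The parameter $\theta\in(\mathbb R^m)^d$ consists of $d$ blocks of fixed size $m$. The case $m=1$ is the coordinate-wise setting of [1, 2]. We write $|\cdot|$ for the Euclidean norm of a block, and
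$$\langle a,b\rangle=\frac1d\sum_{i=1}^d a_i\cdot b_i,\qquad \|a\|^2=\langle a,a\rangle .$$
Let $g=\nabla f(\theta)$, and suppose that $\nabla f$ is $L$-Lipschitz. Then
$$\frac{f(\theta)-f(\theta-s/L)}{d}\ \ge\ \frac{2\langle g,s\rangle-\|s\|^2}{2L}=\frac{\|g\|^2-\|g-s\|^2}{2L}.\tag{1}$$
So the confidence function with the best guaranteed descent is the best least-squares predictor of $g$.

Fix a stochastic gradient. The steps that a linear family of confidence functions can produce from it form a subspace $V$. The best of these steps is the orthogonal projection $\Pi_Vg$.

We cannot observe $g$, but we can project a fresh stochastic gradient instead. If its covariance is at most $\sigma^2I$, this causes a mean squared error of at most $\sigma^2\dim V/d$. In high dimension the best confidence function is therefore almost free to learn.

For example, signADAM++ splits the coordinates into three groups: below $-\alpha$, within $[-\alpha,\alpha]$, and above $\alpha$. It prescribes the steps $-\delta,0,\delta$ for them. Projection learns these three values, and it works equally well with many more groups.

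### 3.2 Statistical Perspective

Suppose the noise is a centered exponential variable with scale $\sigma$. If $\sigma$ is known, the minimum of $n$ samples plus $\sigma$ estimates a gradient component with error $O(\sigma/n)$.

If $\sigma$ is unknown, no estimator that uses only these samples has worst-case error $o(n^{-1/2})$. Indeed, consider two exponential laws with the same left endpoint and scales $\sigma$ and $(1-n^{-1/2}/10)\sigma$. They cannot be reliably distinguished from $n$ samples, and their means differ by $\sigma/(10\sqrt n)$.

When many coordinates share the scale, projection learns the missing offset from all of them.

## 4 LearnCONF

Throughout, $N\ge16$, and $d\Delta$ is a known bound on the initial gap. Put $\rho=L\Delta/N$, and let $\mathcal N$ be the set of powers of two in $[1,N/8]$. A *rule* maps a batch of stochastic gradients $Y^1,\dots,Y^n$ to a subspace $V$.

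> **Algorithm 1: LearnCONF**
>
> **Input:** $L$, $\Delta$, $N$, and a rule. **Initialize:** $\theta=0$.
>
> 1. For each $n\in\mathcal N$, in increasing order:
>    * draw $Y^1,\dots,Y^n$ at $\theta$ and form $V$;
>    * draw one more stochastic gradient $\tilde g$ at $\theta$ and set $s=\Pi_V\tilde g$;
>    * if $\|s\|^2\ge36\rho n$, set $\theta\leftarrow\theta-s/L$ and restart Step 1.
> 2. If no $n$ passes the test, or if the budget is exhausted, **output** $\theta$.

We call one execution of Step 1 a *round*, and one value of $n$ within it a *trial*. A step is taken only when its progress pays for the queries spent on it.

**The table rule.** Let $R\ge1$ be the largest integer with $(2R^4)^{mN}\le\sqrt d$, or $R=1$ if there is none. Tile $\mathbb R^m$ by half-open cubic cells of side $R^{-3}$.

* Block $i$ is *large* if one of $Y_i^1,\dots,Y_i^n$ lies outside $[-R,R)^m$. Each large block forms its own group.
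* Two other blocks are in the same group if their samples visit the same sequence of cells.

Let $V$ consist of the vectors that are constant on each group. Then $\Pi_V$ averages within groups.

**The sorting rule** ($m=1$). Sort the $n$ samples in each coordinate, obtaining vectors $Y^{(1)}\le\dots\le Y^{(n)}$. Let $V=\operatorname{span}\{\mathbf 1,Y^{(1)},\dots,Y^{(n)}\}$.

Neither rule uses any information about the noise.

## 5 CONVERGENCE ANALYSIS

**Assumption 1 (Objective).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le d\Delta$.

**Assumption 2 (Oracle).** A query at $\theta$ returns the blocks $g_i+\xi_i$, and no function values. The noises are independent across blocks and drawn afresh for every query. The law of $\xi_i$ belongs to a class $\mathcal P$ and may depend on $i$ and $\theta$.

**Assumption 3 (Regular class).** The class $\mathcal P$ is nonempty, and there are $\sigma,\eta>0$ such that:

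* **(a)** every law in $\mathcal P$ has mean zero and $\mathbb E|\xi|^2\le\sigma^2$;
* **(b)** every law in $\mathcal P$ has a density $p$ with $\int|p(y+u)-p(y)|\,dy\le|u|/\eta$ for all $u$;
* **(c)** for every $\lambda\in[0,1]$ there is a law $\nu_\lambda$ with the following property. If $\xi$ has a law in $\mathcal P$ and $\zeta\sim\nu_\lambda$ is independent of $\xi$, then $\lambda\xi+\zeta$ has a law in $\mathcal P$.

These conditions are mild. Take any family of centered laws with bounded variance that is closed under $\xi\mapsto\lambda\xi$ for $\lambda\in[0,1]$. Add independent $N(0,\eta^2I)$ noise, with $\eta$ arbitrarily small. The resulting class is regular, with $\nu_\lambda=N(0,(1-\lambda^2)\eta^2I)$.

A class consisting of one law satisfies (c) when that law is self-decomposable. In particular, a single Gaussian law, Laplace law, or centered Gamma law of shape at least one is regular.

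**The rate.** A *prior* $\pi$ is a finitely supported distribution of a pair $(G,P)\in\mathbb R^m\times\mathcal P$. Given this pair, let $Y^j=G+\xi^j$, where $\xi^1,\xi^2,\dots$ are independent with law $P$. Define
$$S_\pi(n)=\mathbb E\,\bigl|\mathbb E[G\mid Y^1,\dots,Y^n]\bigr|^2,\qquad n\ge0 .$$
This is the part of $\mathbb E|G|^2$ that $n$ samples reveal. It is nondecreasing in $n$. Set
$$\omega(t)^2=\sup\bigl\{\mathbb E_\pi|G|^2:\ S_\pi(n)\le tn\ \text{ for all }n\ge1\bigr\},\qquad \varepsilon^*=\min\bigl\{\sqrt{L\Delta},\ \omega(L\Delta/N)\bigr\}.$$

The first theorem does not need Assumptions 2 and 3.

**Theorem 1 (Oracle inequality).** Let Assumption 1 hold. Suppose that every stochastic gradient, conditionally on the past, is unbiased with covariance at most $\sigma^2I$. Suppose also that the conditional expectation of $\dim V$ is at most $K$ in every trial at a point with $\|g\|^2\le2L\Delta$.

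Then, with probability at least $1-N^2\sigma^2K/(dL\Delta)$, every visited point has $\|g\|^2\le2L\Delta$, and the output satisfies
$$\|g\|^2\le\min_{v\in V_n}\|g-v\|^2+49\,\frac{L\Delta\,n}{N}\qquad\text{for all }n\in\mathcal N .$$
Here $V_n$ is the subspace formed from the batch of size $n$ in the last round.

The next two theorems are the main result. In both, $m,\mathcal P,L,\Delta,N$ are fixed and the threshold on $d$ may depend on them.

**Theorem 2 (One algorithm for all regular classes).** Let $\mathcal P$ be regular and let $d$ be sufficiently large. On every instance satisfying Assumptions 1 and 2, LearnCONF with the table rule outputs a point with
$$\|g\|\le10\,\varepsilon^*$$
with probability at least $0.9$.

**Theorem 3 (Matching lower bound).** There is a universal constant $c>0$ with the following property. Let $\mathcal P$ be regular and let $d$ be sufficiently large. For every randomized algorithm with $N$ queries, even one that knows $\mathcal P$, there is an instance satisfying Assumptions 1 and 2 on which the output has
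$$\|g\|\ge c\,\varepsilon^*$$
with probability at least $0.9$.

The constants do not depend on $\mathcal P$, $\sigma$, $\eta$ or $m$. The table rule needs $d$ to be exponential in $N$. The next theorem removes this requirement when the coordinates share few laws. Those laws may still change arbitrarily from point to point.

**Theorem 4 (Polynomial dimension).** Let $m=1$, and let Assumptions 1 and 2 hold.

**(i)** Suppose that Assumption 3(a) holds and that at each point all coordinates have the same law. Let $\xi^{(1)},\dots,\xi^{(n)}$ denote the order statistics of $n$ samples from $P$, and put
$$b_n=\sup_{P\in\mathcal P}\ \min_{c_0,\ c_1+\dots+c_n=1}\Bigl(\mathbb E\bigl(c_0+\textstyle\sum_jc_j\xi^{(j)}\bigr)^4\Bigr)^{1/2}.$$
With probability at least $1-N^3\sigma^2/(dL\Delta)-N/d$, the sorting rule gives
$$\|g\|^2\le\min_{n\in\mathcal N}\,(2b_n+49L\Delta n/N).$$

**(ii)** Suppose that $\mathcal P$ is regular and that at each point the coordinates use at most $J$ distinct laws. There is a rule, independent of $\mathcal P$ and $J$, that gives $\|g\|\le10\varepsilon^*$ with probability at least $0.9$ once $d$ exceeds a fixed polynomial in $N$, $J$, $\sigma^2/(L\Delta)$ and $L\Delta/\eta^2$. This rule uses an exhaustive search.

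The proofs of Theorems 2 and 3 rest on three lemmas.

**Lemma 1 (Shrinking).** Let $\mathcal P$ be regular and $\lambda\in(0,1]$. For every prior $\pi$ there is a prior $\pi'$ whose first component is distributed as $\lambda G$, such that $S_{\pi'}(n)\le\lambda^2S_\pi(n)$ for all $n$. In particular, $\omega(\lambda^2t)\ge\lambda\,\omega(t)$.

**Lemma 2 (The table is nearly Bayes).** Let $\mathcal P$ be regular and $1\le n\le N$. Consider a point with $\|g\|^2\le2L\Delta$, and let $\pi$ be the empirical distribution of the pairs $(g_i,P_i)$ there, where $P_i$ is the law of $\xi_i$.

As $d\to\infty$, the table rule has $\mathbb E\dim V=o(d)$. Moreover, with probability $1-o(1)$, some $v\in V$ satisfies
$$\|g-v\|^2\le\|g\|^2-S_\pi(n)+\rho .$$
Both estimates are uniform over such points and over the laws $P_i\in\mathcal P$.

**Lemma 3 (Estimation costs multiply).** Let $\mathcal P$ be regular. Let $\pi$ be a prior with $\mathbb EG=0$, $\mathbb E|G|^2=a^2>0$ and $S_\pi(n)\le a^2/25$ for some integer $n\ge0$. Let $T\ge1$ be an integer with $Ta^2\le L\Delta$ and $N\le T(n+1)$.

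Then the conclusion of Theorem 3 holds with $c_1a$ in place of $c\varepsilon^*$, where $c_1>0$ is universal.

## 6 EXAMPLES

Two elementary bounds often determine $\omega$.

Suppose an estimator based on $n$ samples has mean squared error at most $r_n^2$, for all shifts of all laws in $\mathcal P$. The Bayes risk is $\mathbb E|G|^2-S_\pi(n)$, so
$$\omega(t)^2\le r_n^2+tn .$$

Next, let $p$ be a density in $\mathcal P$ and put $H^2(u)=\int(\sqrt{p(y-u)}-\sqrt{p(y+u)})^2dy$. For the prior with $G=\pm u$, the quantity $S_\pi(n)/|u|^2$ is the Le Cam divergence of the two sample laws, which is at most $nH^2(u)$. Hence
$$\omega(t)\ge|u|\qquad\text{whenever }|u|^2H^2(u)\le t .$$

For $m=1$ and $L\Delta/N\le\sigma^2$, these bounds give the following table. In the last row $\sigma=1$ and the constants depend on $\nu$.

| Noise class | Estimator | $H^2(u)$ | Order of $\omega(L\Delta/N)$ |
|---|---|---|---|
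| Regular, variance $\le\sigma^2$, containing $N(0,\sigma^2)$ | mean | $\le u^2/\sigma^2$ | $(\sigma^2L\Delta/N)^{1/4}$ |
| Centered exponential with scale $\sigma$ | minimum plus offset | $\le2\lvert u\rvert/\sigma$ | $(\sigma L\Delta/N)^{1/3}$ |
| Centered unit-variance Gamma with shape $\nu\in[1,2)$ | minimum plus offset | $O(\lvert u\rvert^\nu)$ | $(L\Delta/N)^{1/(2+\nu)}$ |

The same algorithm attains all of these rates in high dimension.

For exponential noise, $b_n\le5\sigma^2/n^2$. So, with $L,\Delta,\sigma$ fixed, the sorting rule already achieves $O(N^{-1/3})$ in polynomial time once $d$ is a large multiple of $N^3\sigma^2/(L\Delta)$. This holds even when the common scale is unknown and varies with $\theta$, provided that it stays below $\sigma$.

## 7 CONCLUSIONS

For regular noise classes in high dimension, the confidence function does not need to be designed. Learning it by projection matches, up to a universal constant, every algorithm that knows the class.

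The optimality statement has limits. It is asymptotic in the dimension, and it assumes finite variance, independent blocks, and known $L$ and $\Delta$. We have not determined whether adaptation to all regular classes requires exponential dimension. We make no empirical claims.

## APPENDIX A: Proof of Theorem 1

Call a trial *good* if $e=\Pi_V(\tilde g-g)$ satisfies $\|e\|^2\le\rho$.

In a good trial that passes the test, $\|e\|\le\|s\|/6$. Since $s\in V$,
$$\langle g,s\rangle=\|s\|^2-\langle e,s\rangle\ge\tfrac56\|s\|^2 .$$
By (1), the step decreases $f/d$ by at least $\|s\|^2/(3L)\ge12\rho n/L$.

As long as all trials are good, $f$ does not increase. Hence $\|g\|^2\le2L(f(\theta)-\inf f)/d\le2L\Delta$. At such a point $\mathbb E\|e\|^2\le\sigma^2K/d$, so the next trial is bad with probability at most $\sigma^2K/(d\rho)$. There are at most $N$ trials. Thus all trials are good with the stated probability.

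Assume that they are. A round that ends at batch size $n$ uses at most $4n$ queries. The final batch sizes of the rounds that take a step sum to at most $L\Delta/(12\rho)=N/12$. These rounds therefore use at most $N/3$ queries, and the last round uses at most $N/2$.

So the budget is not exhausted, and every test of the last round fails. For each $n\in\mathcal N$ this gives
$$\|\Pi_{V_n}g\|\le6\sqrt{\rho n}+\sqrt\rho\le7\sqrt{\rho n}.$$
The theorem follows from $\|g\|^2=\|g-\Pi_{V_n}g\|^2+\|\Pi_{V_n}g\|^2$. ∎

## APPENDIX B: Proofs of Lemmas 1 and 2 and Theorem 2

**Proof of Lemma 1.** Replace $(G,P)$ by $\lambda G$ and the law of $\lambda\xi+\zeta$ from Assumption 3(c). The new samples can be generated from the old ones as $\lambda Y^j+\zeta^j$, without knowing $(G,P)$. Conditional Jensen gives $S_{\pi'}(n)\le\lambda^2S_\pi(n)$. The claim about $\omega$ follows from its definition. ∎

**Proof of Lemma 2.** As $d\to\infty$ we have $R\to\infty$ and $R^4\le\sqrt d$. There are at most $\sqrt d$ sequences of cells inside the cube. By Markov's inequality, the expected number of large blocks is at most $nd(2L\Delta+\sigma^2)/R^2$. Thus $\mathbb E\dim V=o(d)$.

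Write $Y_i=(Y_i^1,\dots,Y_i^n)$, and let $B$ be the posterior mean function of $\pi$. Then
$$\frac1d\sum_i\mathbb E|g_i-B(Y_i)|^2=\|g\|^2-S_\pi(n).\tag{2}$$
Put $R'=2\sqrt m\,R$, and let $\bar B$ be the projection of $B$ onto the ball of radius $R'$. Let $\psi$ be the Lebesgue average of $\bar B$ on each product of cells. Define $v_i=g_i$ for large blocks and $v_i=\psi(Y_i)$ otherwise. Then $v\in V$.

*Blocks with $|g_i|>R'$.* There are at most $2L\Delta d/R'^2$ of them. Such a block can fail to be large only if $|\xi_i^1|\ge|g_i|/2$, which has probability at most $4\sigma^2/|g_i|^2$. In that case $|g_i-v_i|^2\le4|g_i|^2$. So these blocks contribute at most $32\sigma^2L\Delta/R'^2=o(1)$ to $\mathbb E\|g-v\|^2$. Markov's inequality applies to this contribution.

*Blocks with $|g_i|\le R'$.* Here $|g_i-v_i|^2\le Z_i:=|g_i-\psi(Y_i)|^2\le4R'^2$. Obtain $\tilde Y_i$ by resampling each $Y_i^j$ uniformly in its cell. For cells of side $w=R^{-3}$, this changes a density in $L^1$ by at most
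$$w^{-m}\int_{[-w,w]^m}\frac{|u|}{\eta}\,du\le\frac{2^m\sqrt m\,w}{\eta}.$$
Jensen's inequality and $|g_i-\bar B|\le|g_i-B|$ now give
$$\mathbb EZ_i\le\mathbb E|g_i-\bar B(\tilde Y_i)|^2\le\mathbb E|g_i-B(Y_i)|^2+O_m\!\left(\frac{n}{\eta R}\right).$$
The $Z_i$ are independent, so $d^{-1}\sum Z_i$ has variance at most $16R'^4/d=o(1)$. Chebyshev's inequality and (2) complete the proof. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $K=o(d)$, and apply Lemma 2 in each of the at most $N$ trials. With probability $1-o(1)$, the output has $\|g\|^2\le2L\Delta$ and its empirical prior satisfies
$$S_\pi(n)\le49\rho n+\rho\le50\rho n\qquad(n\in\mathcal N).$$
By monotonicity, $S_\pi(n)\le100\rho n$ for $1\le n\le N/16$. For $n>N/16$ we have $S_\pi(n)\le\|g\|^2\le2\rho N\le32\rho n$.

Therefore $\|g\|\le\omega(100\rho)\le10\,\omega(\rho)$, by Lemma 1. Together with $\|g\|^2\le2L\Delta$, this proves the theorem. ∎

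## APPENDIX C: The Hard Function

Use two copies of $(\mathbb R^m)^h$, where $h=\lfloor d/2\rfloor$, with variables $x$ and $y$. Each copy has the inner product $h^{-1}\sum_ia_i\cdot b_i$, and gradients of the function $\Phi$ below refer to it. The letter $C$ denotes universal constants.

The function has $T$ stages. In stage $k$, the variable $y$ must approach a hidden vector $-v_k$. Only then does the gradient disclose the direction $u_k$ in which $x$ must move to start stage $k+1$.

Take vectors $u_k,v_k$ for $1\le k\le T$ such that
$$\|u_k\|=1,\qquad|\langle u_j,u_k\rangle|\le\delta_T\quad(j\ne k),\qquad0.9\le\|v_k\|^2\le1.1.\tag{3}$$
Here $\delta_T$ is a sufficiently small universal multiple of $1/T$. Put $v_{T+1}=0$.

Fix smooth functions with the following properties.

* $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
* $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Also $\Lambda'=1$ on $(-\infty,-1]\cup[1,2]$, and $\Lambda'=0$ on $[-\frac12,\frac12]\cup[3,\infty)$.
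* $\chi$ is nonincreasing, equals $1$ on $(-\infty,1.1]$, and equals $0$ on $[1.3,\infty)$.
* $\phi$ is nonincreasing, equals $1$ on $[0,1]$, and equals $0$ on $[2,\infty)$.
* $\kappa(z)=2+\arctan z$.

Let $A=1+7\max\Gamma'$, and let $M$ be a sufficiently large universal multiple of $\sqrt T$. Define
$$Q(x)=\phi(\|x\|/M)\,x,\qquad z_k=\langle u_k,Q(x)\rangle,\qquad\ell_k=\sqrt{1+\|y+v_k\|^2}.$$
Put $q_k=\Gamma(z_k)$ for $k\le T$ and $q_{T+1}=0$. The weights
$$w_k=q_1\cdots q_{k-1}(1-q_k),\qquad1\le k\le T+1,$$
are nonnegative and sum to one. Put $W_k=\ell_k-\chi(\ell_k)\kappa(z_k)$ for $k\le T$, and $W_{T+1}=\ell_{T+1}$. Finally, set
$$\Psi(z,y)=-A\sum_{j=1}^T\Lambda(z_j)+\sum_{k=1}^{T+1}w_kW_k,\qquad\Phi(x,y)=\Psi(z,y)+\frac{\|x\|^2}{20}.$$

**Lemma 4.** There is a universal constant $C_0$ such that the following statements hold under (3).

**(i)** $\nabla\Phi$ is $C_0$-Lipschitz, and $\Phi(0,0)-\inf\Phi\le C_0T$.

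**(ii)** If $|z_T|\le\frac12$, then $\|\nabla\Phi\|\ge\frac14$.

**(iii)** With $\bar x=x/(1+\|x\|)$ and $\bar y=y/(1+\|y\|)$,
$$\nabla_x\Phi=\frac x{10}+\alpha_0\bar x+\sum_{k=1}^T\alpha_ku_k,\qquad\nabla_y\Phi=\beta_0\bar y+\sum_{k=1}^T\beta_kv_k .$$
All coefficients are bounded by a constant depending only on $T$, and $0\le\beta_k\le C_0$ for $k\ge1$.

**(iv)** Suppose $|z_k|\le\frac12$. Then $\beta_l=0$ for all $l>k$. If in addition $\alpha_k\ne0$, then $\beta_k>0$ and $\ell_k<1.3$.

*Proof.* We have $|W_k-W_l|\le7$ for all $k,l$. Direct differentiation gives
$$\sum_k\frac{\partial w_k}{\partial q_j}=0,\qquad\sum_k\Bigl|\frac{\partial w_k}{\partial q_j}\Bigr|=2q_1\cdots q_{j-1},\qquad\sum_k\Bigl|\frac{\partial^2w_k}{\partial q_i\partial q_j}\Bigr|=2q_{ij}\quad(i<j),$$
where $q_{ij}=\prod_{l<j,\,l\ne i}q_l$. Consequently
$$\mu_j:=\frac{\partial\Psi}{\partial z_j}=-A\Lambda'(z_j)+E_j-w_j\chi(\ell_j)\kappa'(z_j),\qquad|E_j|\le7\Gamma'(z_j).\tag{4}$$
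Thus $-C\le\mu_j\le0$ everywhere, and $\mu_j\le-1$ when $z_j\in[1,2]$. Also
$$\nabla_y\Phi=\sum_{k=1}^{T+1}\beta_k(y+v_k),\qquad\beta_k=\frac{w_k\bigl(1-\chi'(\ell_k)\kappa(z_k)\bigr)}{\ell_k}\in\Bigl[\frac{w_k}{\ell_k},\frac{Cw_k}{\ell_k}\Bigr],\tag{5}$$
where the $\chi'$ term is omitted for $k=T+1$.

**(i)** The function $1-\Gamma$ is nonnegative and has bounded second derivative. Hence $\Gamma'(z_j)^2\le C(1-q_j)$.

Let $D$ denote differentiation along a unit direction in $(z,y)$. By Cauchy–Schwarz,
$$\sum_k|Dw_k|\le C\Bigl(\sum_j(1-q_j)\,q_1\cdots q_{j-1}\Bigr)^{1/2},$$
$$\sum_k|D^2w_k|\le C+C\Bigl(\sum_{i<j}(1-q_i)(1-q_j)\,q_{ij}\Bigr)^{1/2}.$$
Consider independent coins with success probabilities $q_j$. The two sums in parentheses are the probabilities of at least one failure and of at least two failures. So both are at most one.

Moreover, $|DW_k|,|D^2W_k|\le C$, the differences $W_k-W_1$ are bounded, and $\sum_kD^2w_k=0$. The product rule gives $\|\nabla^2\Psi\|\le C$.

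By (3), the map $x\mapsto(\langle u_k,x\rangle)_k$ has norm at most $2$. We also have $\|DQ\|\le C$, $\|D^2Q\|\le C/M$ and $\|\sum_j\mu_ju_j\|\le C\sqrt T$. The chain rule gives $\|\nabla^2\Phi\|\le C$. Finally, $\Phi(0,0)\le2$ and $\Phi\ge-3AT-4$.

**(ii)** If $\|x\|>M$, then $\|\nabla_x\Phi\|\ge M/10-C\sqrt T\ge1$. So assume $\|x\|\le M$, in which case $\nabla_x\Phi=x/10+\sum_j\mu_ju_j$.

It suffices to find $j$ with $z_j\le2$ and $\mu_j\le-\frac12$. Indeed, by the choice of $\delta_T$, such an index satisfies
$$\langle u_j,\nabla_x\Phi\rangle\le\tfrac15-\tfrac12+CT\delta_T\le-\tfrac14 .$$

If some $z_j$ lies in $[1,2]$, that index works. Otherwise, let $k\le T$ be the first index with $z_k<1$. Then $w_k=1$, and there are two cases.

* If $\ell_k\ge1.1$, then (5) directly gives $\|\nabla_y\Phi\|\ge\sqrt{1-1.1^{-2}}>\frac14$.
* If $\ell_k<1.1$, then $\chi(\ell_k)=1$. By (4), $\mu_k\le-A$ when $z_k\le-1$, and $\mu_k\le-\kappa'(z_k)\le-\frac12$ when $|z_k|<1$. So $j=k$ works.

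**(iii)** Use (5) and $\ell_k\ge(1+\|y\|)/3$ for the gradient in $y$. For the gradient in $x$, we have $\alpha_k=\phi(\|x\|/M)\mu_k$. The derivative of $\phi$ adds only a bounded multiple of $\bar x$.

**(iv)** If $|z_k|\le\frac12$, then $q_k=0$, so $w_l=0$ for $l>k$. Also (4) reduces to $\mu_k=-w_k\chi(\ell_k)\kappa'(z_k)$. ∎

## APPENDIX D: Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** Everything except $d$ is fixed, and $d\to\infty$. All estimates are uniform over algorithms.

*The instance.* Draw independent pairs $(G_{k,i},P_{k,i})\sim\pi$ for $k\le T$ and $i\le h$. Put $v_{k,i}=G_{k,i}/a$. Let the blocks $u_{k,i}$ be independent random signs times a fixed unit vector of $\mathbb R^m$. Then (3) holds with probability $1-o(1)$.

Define
$$f(\theta)=\frac{ha^2}{C_0L}\,\Phi(L\theta/a),$$
ignoring the last block if $d$ is odd. Then $g=(a/C_0)\nabla\Phi$. Under (3), Lemma 4(i) and $Ta^2\le L\Delta$ give Assumption 1.

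*The oracle.* At a query point, round all coefficients in Lemma 4(iii) toward zero to multiples of $d^{-2}$. Denote the results by $\hat\alpha_j,\hat\beta_j$. Let $k\ge1$ be the last index with $\hat\beta_k\ne0$, and put $\lambda=\hat\beta_k/C_0\in[0,1]$.

In block $i$ of $y$, use the noise $\lambda\xi+\zeta$ with $\xi\sim P_{k,i}$ and $\zeta\sim\nu_\lambda$. In all other blocks, and in every block when there is no such $k$, use one fixed law from $\mathcal P$. By Assumption 3(c), this oracle satisfies Assumption 2.

*Rounding the answers.* Consider an ideal oracle that also uses the rounded coefficients in the mean of its answer. Under (3), the block norms of the resulting shift sum to $O(1/d)$. By Assumption 3(b) and a coupling of the $N$ queries, the real and ideal runs differ by $o(1)$ in total variation. It therefore suffices to study the ideal run.

For each $k$, draw in advance a sequence of samples $G_k+\xi$, with block laws $P_{k,i}$. Draw all other noises in advance as well. The $y$-part of an ideal answer is
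$$\frac a{C_0}\Bigl(\hat\beta_0\bar y+\sum_{1\le j<k}\hat\beta_jv_j\Bigr)+\lambda\,(\text{next unused sample of }G_k)+\zeta .\tag{6}$$
We say that this answer *samples* $v_k$. It *exposes* the vectors $v_j$ with $j<k$ and $\hat\beta_j\ne0$.

*Scripts.* The coefficients depend on the hidden vectors, so they could leak information. To control this, call a list of $N$ rounded coefficient vectors within the bounds of Lemma 4(iii) a *script*. There are $d^{O(TN)}$ scripts.

Each fixed script defines a run in which the answers are formed with its coefficients, whatever the queries are. Under (3), the ideal run coincides with the run of one script.

Treat the output as query $N+1$. We claim that with probability $1-o(1)$ the following statements hold for all scripts, all $k\le T$ and all queries $s\le N+1$.

* **(H1)** If $\hat\alpha_k=0$ in all answers before query $s$, then $|z_k|\le\frac12$ at query $s$.
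* **(H2)** If before query $s$ the vector $v_k$ was never exposed and was sampled at most $n$ times, then $|\langle v_k,y\rangle|\le\|y\|/4$ at query $s$.

For a fixed script, both hypotheses are deterministic conditions.

In (H1), the query is independent of $u_k$, and $\|Q(x)\|\le2M$. Hoeffding's inequality bounds the failure probability by $2e^{-h/(32M^2)}$.

In (H2), condition on the first $n$ samples of $G_k$ and on all randomness other than the pairs $(G_{k,i},P_{k,i})$ and their samples. This fixes the query. The blocks of $v_k$ remain independent and bounded. Let $\hat v$ be their conditional mean.

Unconditionally, $\|\hat v\|^2$ is an average of independent bounded variables with mean $S_\pi(n)/a^2\le1/25$. Two applications of Hoeffding's inequality show that, except with probability $e^{-\Omega(d)}$,
$$\|\hat v\|\le0.22\qquad\text{and}\qquad|\langle v_k-\hat v,y\rangle|\le0.03\,\|y\|.$$
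This gives (H2). The number of scripts is polynomial in $d$, so a union bound proves the claim.

Under (3), the conclusion of (H2) implies $\|y+v_k\|^2\ge0.9-\frac1{16}$, and hence $\ell_k>1.3$.

*Progress.* Assume (3), (H1) and (H2). In the ideal run, let $\tau_k$ be the first query whose answer has $\hat\alpha_k\ne0$. Put $\tau_k=\infty$ if there is none, and $\tau_0=0$.

Suppose $\tau_k\le N$. By (H1), $|z_k|\le\frac12$ at all queries up to and including $\tau_k$. Lemma 4(iv) then has three consequences.

1. The vector $v_k$ is not exposed before query $\tau_k$.
2. At query $\tau_k$ we have $\beta_k>0$ and $\ell_k<1.3$.
3. For $k\ge2$, applying (H1) and Lemma 4(iv) to $k-1$ gives $\beta_k=0$ at all queries up to and including $\tau_{k-1}$.

Hence $\tau_{k-1}<\tau_k$, and $v_k$ is sampled at most $\tau_k-\tau_{k-1}-1$ times before query $\tau_k$. Since $\ell_k<1.3$ there, (H2) forces this number to exceed $n$. Thus
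$$\tau_k\ge\tau_{k-1}+n+2 .$$

Because $T(n+2)>N$, we must have $\tau_T=\infty$. By (H1), the output has $|z_T|\le\frac12$. Lemma 4(ii) and $h/d\ge1/3$ now give $\|g\|\ge a/(7C_0)$.

This event and (3) hold together with probability $1-o(1)$ over the random instance. By averaging, there is a fixed instance satisfying (3) on which the event has probability at least $0.9$. ∎

**Proof of Theorem 3.** First suppose $(\varepsilon^*)^2<8\rho$. Let $G$ be a random sign times a vector of length $a=\sqrt\rho$, with any fixed law from $\mathcal P$. Then $S_\pi(0)=0$. Lemma 3 with $n=0$ and $T=N$ gives the lower bound $c_1\sqrt\rho\ge c_1\varepsilon^*/\sqrt8$.

Now suppose $(\varepsilon^*)^2\ge8\rho$. By the definition of $\omega$, there is a prior with $\mathbb E|G|^2\ge(\varepsilon^*/2)^2$ and $S_\pi(n)\le\rho n$ for all $n\ge1$. Use Lemma 1, with a factor $\lambda\le1/8$, to arrange that
$$\mathbb E|G|^2=(\varepsilon^*/16)^2,\qquad S_\pi(n)\le\rho n/64\quad(n\ge1).$$
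Then $|\mathbb EG|^2\le S_\pi(1)\le\frac12\mathbb E|G|^2$.

Subtract $\mathbb EG$ from $G$. This lowers both $\mathbb E|G|^2$ and every $S_\pi(n)$ by $|\mathbb EG|^2$. The centered prior has $S_\pi(n)\le\rho n/64$ for all $n\ge0$, and its second moment $a^2$ satisfies
$$(\varepsilon^*)^2/512\le a^2\le L\Delta .$$

Take $T=\lfloor L\Delta/a^2\rfloor$ and $n=\lfloor2a^2/\rho\rfloor$. Then $S_\pi(n)\le a^2/32$ and
$$T(n+1)\ge\frac{L\Delta}{2a^2}\cdot\frac{2a^2}{\rho}=N .$$
Lemma 3 completes the proof. ∎

## APPENDIX E: Proof of Theorem 4

**(i)** At the current point, choose coefficients $c_j$ that attain the minimum in the definition of $b_n$ for the common law. The vector $v=c_0\mathbf 1+\sum_jc_jY^{(j)}$ belongs to $V$.

The errors $v_i-g_i$ are independent and have fourth moment at most $b_n^2$. By Chebyshev's inequality, $\|g-v\|^2\le2b_n$ except with probability $1/d$. Take a union bound over the trials and apply Theorem 1 with $K=N$.

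**(ii)** Rescale so that $L\Delta=1$. Use the cells of Section 4 with $R=\lfloor d^{1/20}\rfloor$, and assume $J\le R$. Treat the complement of $[-R,R)$ as one additional cell.

For $n=1$ put $V=\{0\}$. For $n\ge2$, use only the first $n-1$ samples to define the cells and the large coordinates.

*The candidates.* A *code* is a list of at most $R(4R^4+1)$ triples $(t,q,c)$, where:

* $t\in[-2R,2R]$ is a multiple of $R^{-3}$;
* $q$ is a probability vector on the $2R^4+1$ cells, whose entries are multiples of $R^{-8}$;
* $c\in\{0,\dots,d\}$ is a weight.

There are $\exp(O(R^9\log d))$ codes. A code describes the following experiment: choose a triple with probability proportional to $c$, and then draw $n-1$ cells independently from $q$. The *candidate* $\psi$ of the code is the posterior mean of $t$ given these cells, with value zero where this is undefined. Thus $|\psi|\le2R$.

*A good candidate exists.* Consider the coordinates with $|g_i|\le2R$. Round $g_i$ to a grid value $t$. Round the cell probabilities of $t+\xi_i$ to a vector $q$ that depends only on $t$ and $P_i$. Count the resulting pairs. Since at most $R$ laws occur, this gives a code.

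By Assumption 3(b), the true experiment and the coded one can be coupled so that the cells disagree with probability $O(N(1+1/\eta)R^{-3})$. The squared loss is at most $16R^2$, and the candidate minimizes the coded risk on every sequence of cells.

Hence its expected loss on these coordinates, counted only when they are not large, exceeds that of the cell function in Lemma 2 by $O(N(1+1/\eta)/R)$. The Markov and Chebyshev estimates in that lemma apply to this candidate unchanged.

*Selection.* Clip the last sample $Y^n$ to $[-R^2,R^2]$. Choose the candidate that best predicts it in squared error on the coordinates that are not large.

Condition on the first $n-1$ samples. Up to a term common to all candidates, the selection criterion equals the squared error against $g$, plus a clipping bias and a centered sum. After division by $d$, the bias is $O((1+\sigma^2)/R)$.

The centered sum has independent terms of size $O(R^3)$. By Hoeffding's inequality, its average exceeds $1/R$ in absolute value with probability $\exp(-\Omega(R^{12}))$. This survives a union bound over all codes. So the selected candidate has loss within $O((1+\sigma^2)/R)$ of the best one.

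*Conclusion.* Let $V$ be spanned by the selected vector of predictions and by the coordinate vectors of the large coordinates. Then $\mathbb E\dim V\le1+Nd(2+\sigma^2)/R^2$.

Take $R$ larger than a suitable polynomial in $N$, $J$, $\sigma^2$ and $\eta^{-2}$. Then the error terms above sum to at most $\rho=1/N$. The failure probabilities over all trials, together with that of Theorem 1, sum to at most $0.1$.

As in Appendix B, the output satisfies $S_\pi(n-1)\le50\rho n$ for all $n\in\mathcal N$ with $n\ge2$. For each integer $1\le n'\le N/16$ there is such an $n$ in $[n'+1,2n']$, so $S_\pi(n')\le100\rho n'$. The rest of the proof of Theorem 2 applies without change. ∎
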